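# Safe Domains of Attraction for Dense Nonlinear Networks: Dimension-Free Settling Times and Certified Neural Estimation up to a Robustness Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certifying safe (state-constrained) domains of attraction in high dimensions usually requires small gains, monotonicity, or an energy function. We show that dense coupling is also sufficient, up to a robustness margin. We consider discrete-time networks of $m$ nodes of fixed dimension, with bounded Lipschitz dynamics, pairwise interactions of weight $1/m$, constraints on each node, and an equilibrium that is locally exponentially stable in the maximum norm. All nodes and interactions may differ, and the total coupling may be strong. The $\delta$-robust safe domain consists of the states that safely reach the local stability region despite disturbances of size $\delta$ at every node. We prove that their undisturbed trajectories arrive within a number of steps independent of $m$. As a consequence, $Cm^2$ operations and function evaluations suffice to construct a ReLU Lyapunov function whose certified sublevel set lies between the $\delta$-robust and the exact safe domain, and to decide inclusion of a box of initial states up to the same margin. The constant $C$ depends only on $\delta$, the node dimension, and the Lipschitz and local stability constants. It is of tower type, and we prove corresponding lower bounds: the settling time can be a tower in the Lipschitz constant, and, unless P = PSPACE, no algorithm for box inclusion is both polynomial in $m$ and elementary in that constant.

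**Keywords:** Safety, formal verification, neural networks, large-scale systems, converse Lyapunov theorems, regularity lemma

## I. Introduction

The safe domain of attraction (DOA) of an equilibrium collects the initial states from which a system returns to that equilibrium without violating its state constraints. For a power grid, it determines which post-fault states can be tolerated. In this paper, we ask whether this set can be certified accurately when the system has many strongly interacting components.

Serry, Li, Zhou, Zhang, and Liu [1] characterized the safe DOA of a discrete-time system by a Zubov equation, approximated its solution by a neural network, and verified a sublevel set of that network. Their approach has since been extended to systems with disturbances [2]. Its main limitation is dimension. On the four-dimensional power system in [1], one of the two verifiers did not finish within seven days.

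Scalable results rely on additional structure. Small-gain conditions yield compositional Lyapunov functions with small neural approximations [3], and monotonicity supports scalable safety certificates [4]. Energy functions give tractable estimates for power systems [5], [6], although only of energy sublevel sets. Some structure appears necessary, since robust reachability is PSPACE-complete in general [7], and polynomial safety certificates cannot always be short unless NP = PSPACE [8].

Another kind of structure is *dense* coupling, in which each node responds to an average of interactions with all the others. Over a fixed time horizon, dense networks can be approximated by models of bounded size [9], [10], much as dense combinatorial problems admit approximation schemes [11], [12]. This does not determine the safe DOA. The approximation error grows with time, whereas attraction involves an unbounded horizon. The error is also small only on average, whereas a single node can violate safety or fail to converge. Even for robustly attracted states, the usual pigeonhole bound on the horizon is exponential in the number $m$ of nodes.

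In this work, we overcome both difficulties. We assume bounded Lipschitz pairwise interactions of weight $1/m$, constraints on individual nodes, and local exponential stability in the maximum norm. With the node dimension, the constants in these assumptions, and a margin $\delta>0$ fixed, we prove the following.

1. The settling time on the $\delta$-robust safe DOA is bounded independently of $m$ (Theorem 5).
2. A neural certificate covering this whole set can be constructed in time $O(m^2)$, which is linear in the number of interactions (Theorem 8). Inclusion of a box can be decided, up to the margin, in the same time (Theorem 9).

The constants are towers of exponentials, and Theorem 10 shows that nonelementary growth is unavoidable (for running times, unless P = PSPACE). An energy function reduces the settling time to a polynomial in $1/\delta$ (Proposition 11).

The main new tool is a closing lemma. A long trajectory need not come close to any of its earlier states, but it does so after a permutation of similar nodes, and this suffices to repeat it forever under small disturbances. The proof uses the energy-increment argument behind strong regularity lemmas [13], [14]. The finite-horizon reduction follows the ideas of [9], [10], [12], and the value function is of Yoshizawa type [15]. The lower bound combines nested counters [16], [17] with a small-bias code from [18]. Its conclusions parallel those of [19], [20].

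Sections II and III give the notation and the problem. Section IV bounds the settling time. Sections V and VI construct the certificate, and Section VII proves the lower bounds. Section VIII treats power networks, and Section IX concludes.

## II. Notation and Preliminaries

We write $[1;m]=\{1,\dots,m\}$. The maximum and Euclidean norms are $|\cdot|$ and $\|\cdot\|_2$, and Lipschitz constants refer to the maximum norm. Let $Q=[-1,1]^q$. For $x=(x_1,\dots,x_m)\in(\mathbb R^q)^m$, put
$$\|x\|=\frac1m\sum_i|x_i|.$$
For a permutation $\pi$ of $[1;m]$, define $x^\pi$ by $(x^\pi)_i=x_{\pi(i)}$. Given a finite $\gamma$-net $\Gamma\subset Q$, we fix for each $v\in Q$ a point $[v]\in\Gamma$ within distance $\gamma$.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$. Let $\log^*n$ be the least $h$ with $\mathrm{tow}(h)\ge n$. A bound is *elementary* if it is at most a fixed number of iterated exponentials.

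For an array $(a_{ij})$ of vectors or functions and a partition $\mathcal P$ of $[1;m]$, let $a^{\mathcal P}_{ij}$ be the average of $a_{ij'}$ over the $j'$ in the class of $j$. Only the second index is averaged.

**Lemma 1.** *Let $a_{ij}\in[-1,1]^d$, let $\eta>0$, and let $\Phi:\mathbb N\to\mathbb N$ be nondecreasing with $\Phi(\nu)\ge\nu$. There is a partition $\mathcal P$ with $\nu\le\Phi^{\lceil d/\eta\rceil}(1)$ classes such that every refinement $\mathcal Q$ with at most $\Phi(\nu)$ classes satisfies*
$$\frac1{m^2}\sum_{i,j}\|a^{\mathcal Q}_{ij}-a^{\mathcal P}_{ij}\|_2^2\le\eta. \tag{1}$$

*Proof.* Let $e(\mathcal P)=m^{-2}\sum_{i,j}\|a^{\mathcal P}_{ij}\|_2^2\in[0,d]$. By orthogonality, the left side of (1) equals $e(\mathcal Q)-e(\mathcal P)$. Start from the trivial partition, and replace $\mathcal P$ by a violating refinement whenever one exists. This happens at most $d/\eta$ times. ∎

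We also use the algorithmic weak regularity lemma.

**Lemma 2** ([12], [21])**.** *Let $B^1,\dots,B^E$ be $m\times m$ zero-one matrices, let $\eta>0$, and let a partition of $[1;m]$ into $\nu$ classes be given. One can deterministically compute, in time $Cm^2$, a refinement with at most $C$ classes such that*
$$\Big|\sum_{i\in S,\,j\in S'}(B^e_{ij}-p^e_{\tau_i\tau_j})\Big|\le\eta m^2\quad\text{for all }e\text{ and all }S,S'\subseteq[1;m].$$
*Here $\tau_i$ is the class of $i$, $p^e_{\tau\tau'}$ is the average of $B^e$ over $\tau\times\tau'$, and $C$ is elementary in $E$, $\nu$, and $1/\eta$.*

This form follows by applying the graph version to the bipartite graph of each matrix and taking a common refinement, which at most doubles the error.

## III. Problem Setup

Consider the system $x(k+1)=f(x(k))$ on $Q^m$, where
$$f_i(x)=F_i\Big(x_i,\ \frac1m\sum_{j=1}^mG_{ij}(x_i,x_j)\Big),\qquad i\in[1;m]. \tag{2}$$
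Its trajectory from $x$ is $\varphi_x$. The safe set is $\mathcal X=\{x:g(x)<1\}$, where $g(x)=\max_ig_i(x_i)$.

**Assumption 1.** The maps $F_i,G_{ij}:Q\times Q\to Q$ and $g_i:Q\to[0,2]$ are $L$-Lipschitz, with $L\ge1$.

**Assumption 2.** There are $r\in(0,1]$, $M\ge1$, and $\lambda\in(0,1)$ such that $|\varphi_x(k)|\le M\lambda^k|x|$ for all $k$ whenever $|x|\le r$. Moreover, $g(x)\le1/2$ whenever $|x|\le Mr$.

No symmetry, sign condition, or smallness of $L$ is required. With $\Lambda=L^2$, Assumption 1 gives
$$|f_i(x)-f_i(y)|\le\Lambda\big(|x_i-y_i|+\|x-y\|\big). \tag{3}$$

**Remark 1.** A network on $\mathbb R^{qm}$ with a bounded safe set is brought to this form by rescaling so that $g_i\ge1$ on $\partial Q$ and projecting the values of $F_i$ onto $Q$. Only unsafe steps are altered, and they remain unsafe.

The safe DOA is
$$\mathcal D=\{x:\varphi_x(k)\in\mathcal X\text{ for all }k,\ \varphi_x(k)\to0\}.$$
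As in [1], a *safe region of attraction* (ROA) is an invariant subset of $\mathcal D$ that is a neighborhood of the origin.

Fix $\delta\in(0,1/2]$. A *$\delta$-trajectory* from $x$ is a sequence $y(k)\in Q^m$ with $y(0)=x$ and $|y(k+1)-f(y(k))|\le\delta$ for all $k$. The *$\delta$-robust safe DOA* $\mathcal D_\delta$ is the set of $x$ such that every $\delta$-trajectory from $x$ enters the ball $\{|y|\le r\}$ and satisfies $g\le1-\delta$ until it does. No bound on the entry time is imposed.

By Assumption 2, $\mathcal D_\delta\subseteq\mathcal D$. By continuity over finite horizons, $\bigcup_{\delta>0}\mathcal D_\delta=\mathcal D$. We seek a safe ROA $\mathcal S$ with
$$\mathcal D_\delta\subseteq\mathcal S\subseteq\mathcal D.$$

Unless stated otherwise, *constant* and *bounded* mean controlled by $(q,L,M,\lambda,r,\delta)$ alone. Algorithms receive these parameters as rational numbers. Operations on $O(\log m)$-bit words have unit cost, as do evaluations of $F_i$, $G_{ij}$, and $g_i$ to constant accuracy.

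## IV. Properties of the Robust DOA

In this section, we bound the settling time on $\mathcal D_\delta$. We first show that local stability survives arbitrary behavior of a small fraction of the nodes.

**Lemma 3.** *Let $\varepsilon\in(0,r]$. Choose $n_0\ge1$ with $M\lambda^{n_0}\le1/2$, and set*
$$\kappa=\frac{\varepsilon}{4M(4\Lambda)^{n_0}},\qquad n_1=n_0\lceil\log_2(4M/\varepsilon)\rceil.$$
*Let $I$ contain at least $(1-\kappa)m$ nodes. Suppose that $y(k)\in Q^m$ satisfies $|y_i(0)|\le r$ and $y_i(k+1)=f_i(y(k))$ for all $i\in I$ and $k\ge0$. Then $|y_i(k)|\le\varepsilon$ for all $i\in I$ and $k\ge n_1$.*

*Proof.* Put $a(k)=\max_{i\in I}|y_i(k)|$, and suppose that $a(k)\le r$. Let $z$ agree with $y(k)$ on $I$ and vanish elsewhere. By (3), the error $e(l)=\max_{i\in I}|y_i(k+l)-\varphi_z(l)_i|$ satisfies $e(0)=0$ and $e(l+1)\le2\Lambda(e(l)+\kappa)$. Thus $e(l)\le(4\Lambda)^l\kappa$, and
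$$a(k+l)\le M\lambda^la(k)+\frac{\varepsilon}{4M},\qquad0\le l\le n_0.$$
In particular, $a(k+n_0)\le a(k)/2+\varepsilon/(4M)\le r$. Induction gives $a(jn_0)\le2^{-j}+\varepsilon/(2M)$. Hence $a(jn_0+l)\le M2^{-j}+3\varepsilon/4$ for $0\le l\le n_0$, which proves the claim. ∎

The next result does not use stability.

**Lemma 4 (Closing lemma).** *For each $\kappa\in(0,\delta/(4\Lambda)]$ there is $T_0=T_0(q,L,\delta,\kappa)$ with the following property. For every trajectory $x(\cdot)$ of (2), there are a $\delta$-trajectory $y$ from $x(0)$ and a set $I$ of at least $(1-\kappa)m$ nodes such that every $y(k)$ agrees on $I$ with a permutation of one of the states $x(0),\dots,x(T_0)$.*

*Proof.* Let $\gamma=\delta/(32\Lambda)$, and let $\Gamma$ be a $\gamma$-net of $Q$ with $K=\lceil1/\gamma\rceil^q$ points. Define
$$\nu'=\nu K^{K^2(\nu+1)},\qquad H(\nu)=\lceil\nu'K^2/\kappa\rceil^{\nu'K},\qquad\Phi(\nu)=\nu K^{K!\,(H(\nu)+1)}.$$
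Apply Lemma 1 to the tables $a_{ij}=(G_{ij}(v,w))_{v,w\in\Gamma}$, with $d=qK^2$ and $\eta=\kappa\gamma^2/(2K)$. Let $\mathcal P$ be the resulting partition, with $\nu$ classes, and put
$$T_0=H\big(\Phi^{\lceil d/\eta\rceil}(1)\big).$$
Let $f^{\mathcal P}$ be the map (2) with $G_{ij}$ replaced by $G^{\mathcal P}_{ij}$.

*Step 1: approximate symmetry.* Say that $i$ and $i'$ have the same *type* if they lie in the same class of $\mathcal P$ and
$$[F_i(v,w)]=[F_{i'}(v,w)],\qquad[G^{\mathcal P}_{ij}(v,w)]=[G^{\mathcal P}_{i'j}(v,w)]$$
for all $j$ and all $v,w\in\Gamma$. There are at most $\nu'$ types. For nodes of the same type, the corresponding functions differ by at most $4L\gamma$ on $Q\times Q$.

Let $\pi$ preserve types. Since $G^{\mathcal P}_{ij}$ depends on $j$ only through its class, $\sum_jG^{\mathcal P}_{ij}(v,z_{\pi(j)})=\sum_jG^{\mathcal P}_{ij}(v,z_j)$. Therefore
$$|f^{\mathcal P}_i(z^\pi)-f^{\mathcal P}_{\pi(i)}(z)|\le8\Lambda\gamma\qquad\text{for all }z\in Q^m\text{ and all }i. \tag{4}$$

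*Step 2: recurrence up to a permutation.* For a type $\tau$ and $v\in\Gamma$, let $c_k(\tau,v)$ be the fraction of all nodes that have type $\tau$ and satisfy $[x_i(k)]=v$. Divide $[0,1]^{\nu'K}$ into $H(\nu)$ equal cubes. By the pigeonhole principle, there are $s<t\le H(\nu)$ with
$$\sum_{\tau,v}|c_s(\tau,v)-c_t(\tau,v)|\le\kappa/K.$$

Form a directed multigraph on the pairs $(\tau,v)$. A node $i$ of type $\tau$ is represented by an edge from $(\tau,[x_i(s)])$ to $(\tau,[x_i(t)])$. Remove simple directed cycles, including loops, until none remains. Each removed cycle has at most $K$ edges.

The removals preserve the difference between out-degree and in-degree at every vertex, and the positive differences sum to at most $\kappa m/(2K)$. The acyclic remainder thus decomposes into at most that many paths, each with fewer than $K$ edges. Its edges represent a set $I_1$ of at most $\kappa m/2$ nodes.

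Let $\pi$ fix $I_1$ pointwise and send each edge of a removed cycle to the next edge of that cycle. Then $\pi$ preserves types, its orbits have at most $K$ elements, and
$$|x_{\pi(i)}(s)-x_i(t)|\le2\gamma\qquad\text{for }i\notin I_1. \tag{5}$$

*Step 3: one exceptional set for all times.* Refine $\mathcal P$ to $\mathcal Q$ by sorting the nodes $j$ according to the values $[x_{\pi^n(j)}(l)]$ for $n\ge0$ and $0\le l\le t$. Since $\pi^{K!}$ is the identity, $\mathcal Q$ has at most $\Phi(\nu)$ classes. By (1), at most $\kappa m/(2K)$ nodes $i$ satisfy
$$\frac1m\sum_j\|a^{\mathcal Q}_{ij}-a^{\mathcal P}_{ij}\|_2^2>\gamma^2.$$
Let $I_2$ be the union of their $\pi$-orbits, and let $I$ be the complement of $I_1\cup I_2$. This set is $\pi$-invariant and has at least $(1-\kappa)m$ elements.

Let $z=x(l)^{\pi^n}$ with $l\le t$ and $n\ge0$. Then $[z_j]$ is constant on each class of $\mathcal Q$, so
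$$\frac1m\sum_jG_{ij}([z_i],[z_j])=\frac1m\sum_jG^{\mathcal Q}_{ij}([z_i],[z_j]).$$
For $i\in I$, the Cauchy–Schwarz inequality shows that replacing $\mathcal Q$ by $\mathcal P$ changes the right side by at most $\gamma$. Undoing the rounding gives
$$|f_i(z)-f^{\mathcal P}_i(z)|\le3\Lambda\gamma\qquad\text{for }i\in I. \tag{6}$$
Apply (6) at node $i$, then (4) with $\pi^n$, and then (6) at node $\pi^n(i)$ and state $x(l)$. We obtain
$$|f_i(x(l)^{\pi^n})-x_{\pi^n(i)}(l+1)|\le14\Lambda\gamma\qquad\text{for }i\in I,\ l<t,\ n\ge0. \tag{7}$$

*Step 4: closing.* Define $z(k)=x(k)$ for $k<s$, and
$$z(l+n(t-s))=x(l)^{\pi^n}\qquad\text{for }s\le l<t,\ n\ge0.$$
By (5) and (7), $|z_i(k+1)-f_i(z(k))|\le16\Lambda\gamma$ for all $i\in I$ and $k\ge0$.

Set $y(0)=x(0)$. Let $y_i(k+1)=z_i(k+1)$ for $i\in I$, and let $y_i(k+1)=f_i(y(k))$ otherwise. Then $\|y(k)-z(k)\|\le2\kappa$ at all times. By (3), the disturbance at a node of $I$ is at most $16\Lambda\gamma+2\Lambda\kappa\le\delta$. At every other node it is zero. ∎

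**Theorem 5 (Dimension-free settling time).** *Under Assumptions 1 and 2, there is a constant $T$, independent of $m$, such that every $x\in\mathcal D_\delta$ satisfies $|\varphi_x(k)|\le r$ for some $k\le T$. One can take $T\le\mathrm{tow}(\lceil(L/\delta)^c\rceil)$, where $c$ depends only on $q,M,\lambda,r$.*

*Proof.* Let $\varepsilon=\min\{r,\delta/(6\Lambda)\}$. Take $\kappa\le\varepsilon$ and $n_1$ from Lemma 3, and $T_0$ from Lemma 4. Put
$$K'=\lceil1/\varepsilon\rceil^q,\qquad T=T_0+2n_1+K'. \tag{8}$$
Write $x(k)=\varphi_x(k)$, and suppose that $|x(k)|>r$ for all $k\le T$.

Since $x\in\mathcal D_\delta$, the $\delta$-trajectory of Lemma 4 enters the ball. Hence, at some time $k_0\le T_0$, the set $I_0=\{i:|x_i(k_0)|\le r\}$ has at least $(1-\kappa)m$ elements. Let $k_1=k_0+n_1$. By Lemma 3, every continuation $y$ of $x(0),\dots,x(k_0)$ that leaves the nodes of $I_0$ undisturbed satisfies
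$$|y_j(k)|\le\varepsilon\ \ (j\in I_0),\qquad\|y(k)\|\le2\varepsilon,\qquad k\ge k_1. \tag{9}$$

We claim that each node $i$ satisfies $|x_i(k)|\le r$ at some time $k\in[k_1,k_1+K']$. Suppose that $i$ does not. Then $i\notin I_0$, and there are $s<t$ in this interval with $|x_i(s)-x_i(t)|\le2\varepsilon$.

Let $y$ agree with $x(\cdot)$ up to time $s$. From then on, let node $i$ repeat $x_i(s),\dots,x_i(t-1)$ periodically, and leave all other nodes undisturbed. Both $y$ and $x(\cdot)$ satisfy (9). By (3), the disturbance at node $i$ is at most $4\Lambda\varepsilon+2\varepsilon\le\delta$. Thus $y$ is a $\delta$-trajectory that never enters the ball. This contradiction proves the claim.

For each $i$, apply Lemma 3 to $I_0\cup\{i\}$, starting at the time supplied by the claim. It gives $|x_i(T)|\le\varepsilon\le r$ for every $i$, contrary to our supposition.

Finally, one application of $\Phi$ adds an absolutely bounded number of exponentials to $\nu+K+1/\kappa$. The number of applications is $\lceil2qK^3/(\kappa\gamma^2)\rceil$, which is polynomial in $L/\delta$ for fixed $q,M,\lambda,r$. ∎

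## V. The Value Function and Its Approximation

### A. A finite-horizon value function

Fix a rational $\sigma\in(1,1/\lambda)$ and put $R=2M\sigma^T$. Choose positive integers $N_1,N_2$ with $\sigma^{N_1}\ge2R/r$ and $M(\sigma\lambda)^{N_2}\le1$, and let $N=N_1+N_2$. Define
$$c_i(v)=\max\Big\{|v|,\ 2R\Big(1-\frac{1-g_i(v)}\delta\Big)\Big\},\qquad U(x)=\max_i\max_{0\le k\le N}\sigma^kc_i(\varphi_x(k)_i).$$
Note that $c_i(v)=|v|$ if $g_i(v)\le1-\delta$, and that $c_i(v)\ge2R$ if $g_i(v)\ge1$.

**Lemma 6.** *We have $U(x)\ge|x|$ everywhere and $U\le R/2$ on $\mathcal D_\delta$. If $U(x)<2R$, then $x\in\mathcal X$ and $U(f(x))\le U(x)/\sigma$.*

*Proof.* The first and third assertions follow from the terms with $k=0$.

For $x\in\mathcal D_\delta$, the whole trajectory satisfies $g\le1-\delta$ and enters the ball by time $T$. Hence $\sigma^k|\varphi_x(k)|\le M\sigma^T=R/2$ for every $k$.

If $U(x)<2R$, then $|\varphi_x(N_1)|\le r$. At all later times $c_i$ equals the norm, and
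$$\sigma^{N+1}|\varphi_x(N+1)|\le M(\sigma\lambda)^{N_2+1}\sigma^{N_1}|\varphi_x(N_1)|\le U(x).$$
Since $\sigma U(f(x))$ is the maximum of the terms with $1\le k\le N+1$, the last assertion follows. ∎

### B. Prediction from one round of averaging

We now show that one averaging operation determines the first $N$ steps of *every* node to any fixed accuracy.

**Lemma 7.** *For each $\eta>0$, one can compute in time $O(m^2)$ node labels $\tau_i$, edge labels $e_{ij}$, and continuous piecewise linear functions $\psi_v:Q\to[0,1]$, $v\in\Gamma$, with the following property. Define*
$$z_i(x)(e,\tau,v)=\frac1m\sum_{j:\ e_{ij}=e,\ \tau_j=\tau}\psi_v(x_j). \tag{10}$$
*There are explicitly given Lipschitz functions $Y_k$ such that*
$$|\varphi_x(k)_i-Y_k(\tau_i;x_i,z_i(x))|\le\eta\qquad\text{for all }x\in Q^m,\ i\in[1;m],\ k\le N.$$
*The constraint functions of equally labeled nodes differ by at most $\eta$. The numbers of labels, the size of $\Gamma$, and all Lipschitz constants are bounded in terms of $q,L,N,\eta$.*

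*Proof.* Let $\gamma=\eta(7\Lambda)^{-N}$. Triangulate $Q$ by simplices of diameter at most $\gamma$. Let $\Gamma$ be the vertex set and $\psi_v$ the hat functions. Then $z_i(x)$ is a probability vector.

By tabulating values on a fine grid, label the edges with a bounded number $E$ of labels so that equally labeled functions $G_{ij}$ differ uniformly by at most $\gamma$. Label the pairs $(F_i,g_i)$ in the same way. Refine the node labels using Lemma 2, with $B^e_{ij}=\mathbf 1[e_{ij}=e]$ and accuracy $\gamma/(2E|\Gamma|)$. Choose representatives $G_e$, $F_\tau$, $g_\tau$ of the labels, and put $\bar G_{\tau\tau'}=\sum_ep^e_{\tau\tau'}G_e$.

For every $x\in Q^m$,
$$\frac1m\sum_i\Big|\frac1m\sum_j(G_{ij}-\bar G_{\tau_i\tau_j})(x_i,x_j)\Big|\le4L\gamma. \tag{11}$$
Indeed, passing to representatives costs $\gamma$, and rounding the states costs $2L\gamma$. What remains is at most
$$\frac1{m^2}\sum_e\sum_{v\in\Gamma}\sum_i\Big|\sum_{j:[x_j]=v}(B^e_{ij}-p^e_{\tau_i\tau_j})\Big|\le\gamma,$$
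where we split the sum over $i$ by sign and use Lemma 2.

Given a probability vector $z$, put $\mu(\tau,v)=\sum_ez(e,\tau,v)$. Consider the reduced system
$$y_{\tau v}(0)=v,\qquad y_{\tau v}(k+1)=F_\tau\Big(y_{\tau v}(k),\sum_{\tau',v'}\mu(\tau',v')\bar G_{\tau\tau'}(y_{\tau v}(k),y_{\tau'v'}(k))\Big).$$
Define $Y_k=Y_k(\tau;w,z)$ by
$$Y_0=w,\qquad Y_{k+1}=F_\tau\Big(Y_k,\sum_{e,\tau',v}z(e,\tau',v)G_e(Y_k,y_{\tau'v}(k))\Big).$$
These recursions have bounded size and depend Lipschitz continuously on $(w,z)$, with bounded constants.

Now take $z=z_i(x)$. The marginal $\mu$ does not depend on $i$. Put
$$A_k=\frac1m\sum_{j,v}\psi_v(x_j)\,|\varphi_x(k)_j-y_{\tau_jv}(k)|,\qquad A_k'=|\varphi_x(k)_i-Y_k(\tau_i;x_i,z)|.$$
Then $A_0\le\gamma$ and $A_0'=0$. The Lipschitz bounds, together with (11) at $\varphi_x(k)$, give
$$A_{k+1}\le2\Lambda A_k+5\Lambda\gamma.$$
The recursion for $Y_k$ uses the actual edge labels of node $i$, so no regularity estimate is needed for it:
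$$A'_{k+1}\le\Lambda(A_k'+A_k)+2\Lambda\gamma.$$
By induction, $\max\{A_k,A_k'\}\le(7\Lambda)^k\gamma\le\eta$ for $k\le N$. ∎

## VI. Verified Safe ROAs

We use the verification conditions of [1], adapted to the local ball of Assumption 2. A *certificate* is a continuous function $W$, together with numbers $w_1<w_2$ and $\varepsilon>0$, such that $W(0)<w_1$ and
$$W(x)\le w_1\ \Longrightarrow\ |x|\le r\ \text{ and }\ W(f(x))\le w_2, \tag{12}$$
$$w_1\le W(x)\le w_2\ \Longrightarrow\ W(f(x))-W(x)\le-\varepsilon\ \text{ and }\ g(x)<1. \tag{13}$$
The set $\mathcal S=\{W\le w_2\}$ is then invariant and safe. Its trajectories enter the ball within $\lceil(w_2-w_1)/\varepsilon\rceil$ steps, so it is a safe ROA.

**Theorem 8.** *Under Assumptions 1 and 2, a deterministic algorithm constructs, in time $Cm^2$, a certificate with $\mathcal D_\delta\subseteq\mathcal S\subseteq\mathcal D$. It has the form*
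$$W(x)=\max_i\ \omega_{\tau_i}(x_i,z_i(x)), \tag{14}$$
*where $z_i$ is given by (10) and the $\omega_\tau$ are ReLU networks. The constant $C$, the number and sizes of these networks, the Lipschitz constant of $W$, and $w_1,w_2,\varepsilon$ are controlled by $(q,L,M,\lambda,r,\delta)$ alone. In particular, $W$ is a ReLU network with $O(m)$ neurons.*

*Proof.* Put $w_1=r/2$, $w_2=R$, and $\varepsilon=(1-1/\sigma)r/12$. Let $c_\tau$ be defined like $c_i$, using $g_\tau$. Apply Lemma 7 with a sufficiently small constant $\eta$. Then the function
$$(w,z)\mapsto\max_{k\le N}\sigma^kc_\tau(Y_k(\tau;w,z)),$$
evaluated at $\tau=\tau_i$ and $(w,z)=(x_i,z_i(x))$, is within $\varepsilon/2$ of the $i$th term of $U(x)$.

This function has bounded Lipschitz constant on a polytope of bounded dimension. Piecewise linear interpolation therefore produces, at constant cost, an approximation $\omega_\tau$ with error at most $\varepsilon/2$. Continuous piecewise linear functions are ReLU networks [22]. Thus (14) has the stated size and satisfies $|W-U|\le\varepsilon$ on $Q^m$.

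We check the conditions using Lemma 6. First, $W(0)\le\varepsilon<w_1$. If $W(x)\le w_1$, then $|x|\le U(x)\le r$ and $W(f(x))\le r+\varepsilon\le R$. This is (12).

If $w_1\le W(x)\le w_2$, then $r/4\le U(x)<2R$. Hence $x\in\mathcal X$ and
$$W(f(x))-W(x)\le-(1-1/\sigma)r/4+2\varepsilon=-\varepsilon.$$
This is (13). Finally,
$$W\le R/2+\varepsilon\le0.6R\quad\text{on }\mathcal D_\delta, \tag{15}$$
so $\mathcal D_\delta\subseteq\mathcal S$. ∎

**Remark 2.** The error bounds establish (12) and (13) on all of $Q^m$, so no search over the state space is needed. Conversely, a robustness margin is necessary for certificates of this quality. Suppose that a certificate is $L_W$-Lipschitz and that $g\le1-\delta'$ on $\mathcal S$, where $\delta'\le\min\{1/2,\varepsilon/(2L_W)\}$. Then $W$ decreases by at least $\varepsilon/2$ along $\delta'$-trajectories until they enter the ball, so $\mathcal S\subseteq\mathcal D_{\delta'}$.

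The form (14) also allows us to answer questions about whole sets of initial states.

**Theorem 9.** *Under Assumptions 1 and 2, given a box $\mathcal B=\prod_j\mathcal B_j\subseteq Q^m$, a deterministic algorithm running in time $Cm^2$ either certifies that $\mathcal B\subseteq\mathcal S\subseteq\mathcal D$ or returns a state in $\mathcal B\setminus\mathcal D_\delta$.*

*Proof.* By (15), it suffices to find $\hat x\in\mathcal B$ with $W(\hat x)\ge\max_{\mathcal B}W-0.1R$. We certify inclusion if $W(\hat x)\le0.9R$ and return $\hat x$ otherwise.

Fix $i$. The function $W_i(x)=\omega_{\tau_i}(x_i,z_i(x))$ has bounded Lipschitz constant with respect to $|x_i-x_i'|+\|x-x'\|$. Take a $\gamma$-net $\Gamma'$ of $Q$, and let $\Gamma_j$ consist of its points within distance $\gamma$ of $\mathcal B_j$. Replacing $\mathcal B$ by $\prod_j\Gamma_j$ changes the maximum of $W_i$ by $O(\gamma)$.

Group the nodes $j\ne i$ according to $(e_{ij},\tau_j,\Gamma_j)$. The number $b$ of possible groups is bounded once $\gamma$ is fixed. The value of $W_i$ depends only on $x_i$ and on how many nodes of each group occupy each net point.

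In each group, restrict all counts but one to multiples of $\lceil\gamma m/(b|\Gamma'|)\rceil$. Any assignment can be brought to this form by moving at most $\gamma m$ nodes, which changes $W_i$ by $O(\gamma)$. A bounded number of candidates remains, and they can be generated and evaluated in time $O(m)$.

Take the best candidate over all $i$ and project it onto $\mathcal B$. For a sufficiently small constant $\gamma$, this gives the required $\hat x$. ∎

## VII. Lower Bounds

In this section, we show that the tower in Theorem 5 reflects actual behavior of dense networks.

**Theorem 10.** *There are absolute constants $q$ and $C_0$ such that the following hold for networks satisfying Assumptions 1 and 2 with $g\equiv0$, $r=1/4$, $M=1$, $\lambda=1/2$, and $\delta=1/8$.*

*(a) For every $n\ge2$, there is a network with $m=O(n^3)$ and $L\le C_0\log^*n$, and a state $x\in\mathcal D_\delta$, such that $|\varphi_x(k)|>r$ for all $k\le2^n$. Every certificate covering $\mathcal D_\delta$ then has $(w_2-w_1)/\varepsilon\ge2^n$.*

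*(b) For explicitly given piecewise polynomial networks with $L\le C_0\log^*m$, it is PSPACE-hard to distinguish boxes contained in $\mathcal D_\delta$ from boxes not contained in $\mathcal D$.*

By (a), the best constant $T$ in Theorem 5 is at least $\mathrm{tow}(\lfloor L/C_0\rfloor)$ for these parameters and $L\ge C_0$. Every elementary function of $\log^*m$ is $O(m)$. Hence, by (b), the running time in Theorem 9 cannot be replaced by an elementary function of $L$ times a polynomial in $m$, unless P = PSPACE.

*Proof.* The network will store large integers as codewords spread over many nodes. It increments an integer by guessing its digits and checking the guess with one average. A wrong guess sends the network to the origin.

*Step 1: codes.* Starting from $n_s=n$ and working downward, choose a prime $p_{\ell-1}\in(16n_\ell^2,32n_\ell^2]$, and let $n_{\ell-1}$ be its binary length. Stop when $n_\ell\le20$, and number the levels so that this one is $\ell=1$. Since $n_{\ell-1}\le2\log_2n_\ell+6$, we have $s=O(\log^*n)$. Also $p_0\le12800$. Put $p_s=2^n-1$, which need not be prime.

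Let $0\le v<2^{n_\ell}$ have binary digits $v_0,\dots,v_{n_\ell-1}$. With $p=p_{\ell-1}$, define a word indexed by $b\in\mathbb Z_p$:
$$E_\ell(v)(b)=\bigoplus_jv_j\,\mathbf 1[\,b-j\text{ is a nonzero square modulo }p\,].$$
Let $\chi$ be the quadratic character modulo $p$. Weil's bound [23, Thm. 5.41] states that
$$\Big|\sum_b\chi\Big(\prod_{j\in S}(b-j)\Big)\Big|\le(|S|-1)\sqrt p$$
for nonempty $S\subseteq\mathbb Z_p$. Apply it to the set $S$ of positions where the digits of $v\ne v'$ differ, treating the terms $b\in S$ separately. This gives
$$\Big|\sum_b(-1)^{E_\ell(v)(b)+E_\ell(v')(b)}\Big|\le(n_\ell-1)\sqrt p+n_\ell\le p/4.$$
Thus distinct codewords differ in at least $3/8$ of their positions.

*Step 2: a Boolean network.* Use $s$ groups of $p_0\cdots p_{s-1}$ nodes each, so that $n\le m=O(n^3)$. Distribute the nodes of group $\ell$ equally among the *addresses* $b\in\mathbb Z_{p_{\ell-1}}$. A *register* of group $\ell$ consists of one bit at each of its nodes. It *holds* $v$ if each node with address $b$ stores $E_\ell(v)(b)$.

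Each group has a fixed number of registers and a finite controller, a copy of whose state is stored at each of its nodes. The registers of level $0$ take values modulo $p_0$ and belong to the controller of group $1$.

A register can be reset or copied within its group by a local update. Further operations use the following group averages, which we call *readings*.

- The average of a controller bit over a group reveals that bit. Adjacent groups can therefore call each other and return by a handshake.
- Suppose that two registers of a group hold values. The fraction of nodes where they differ is $0$ if the values are equal and at least $3/8$ otherwise. The same test compares a register with a prescribed constant.
- A node of group $\ell$ with address $b$ can compare a designated register $P$ of group $\ell-1$ with $E_{\ell-1}(b)$. Hence group $\ell$ can update just the nodes whose address is held in $P$. For $\ell=1$, this comparison is local.

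Each node needs only an absolute number of bits and readings. At every time step, one common *guess bit* is also available.

*Step 3: incrementing.* Suppose that a register $X$ of group $\ell$ holds $v<p_\ell$. The following procedure uses scratch registers $A,B$ of group $\ell$ and registers $J,P,Y,Z$ of level $\ell-1$. Increments of the latter are recursive calls, modulo $p=p_{\ell-1}$.

1. Reset $A,B,J$, and set a carry bit $c=1$.
2. Read a guess bit $u$. Set $u'=u\oplus c$, and then replace $c$ by $uc$.
3. Copy $J$ to $P$ and reset $Y$. Until $Y=(p-1)/2$, repeat the following: add $2Y+1$ to $P$ by increments, using $Z$ as a loop counter; increment $Y$; at address $P$, add $u$ to the bit of $A$ and $u'$ to the bit of $B$, modulo $2$.
4. Increment $J$. If $J\ne n_\ell$, return to instruction 2.
5. If $A\ne X$, halt the network. Otherwise copy $B$ to $X$, and reset $X$ if it now equals $p_\ell$.

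In instruction 3, the updated addresses are $J+y^2$ for $1\le y\le(p-1)/2$. Each nonzero square occurs exactly once. At instruction 5, therefore, $A$ holds the integer $w$ whose digits were guessed, and $B$ holds $w+1$ modulo $2^{n_\ell}$.

By induction on $\ell$, every call ends in finite time, whatever the guesses. It either halts the network or correctly increments $X$ modulo $p_\ell$. Suitable guesses avoid halting.

Group $s$ can thus run any fixed counter program that uses resets, copies, increments modulo $p_s$, and equality tests between counters or with a fixed number of constants. If the program halts, the Boolean network halts for every sequence of guesses. For some sequence, it follows the entire program faithfully.

*Step 4: realization in the form (2).* Store each bit in a real coordinate. Let $\rho$ be $0$ on $(-\infty,1/8]$, $1$ on $[1/4,\infty)$, and affine in between. It recovers a bit exactly after a disturbance of size $\delta$.

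Each reading uses one component of $G_{ij}$. This component vanishes unless $j$ belongs to the relevant group. There it has the form $\rho(a)$, $|\rho(a)-\rho(a')|$, or $|\rho(a)-b_{ij}|$, where $a,a'$ are coordinates of $x_j$ and $b_{ij}$ is a fixed bit. Multiplying the network average by $s$ and applying $\rho$ gives the correct Boolean reading whenever that reading is used. In the same way, every node obtains a bit $h$ indicating whether some group has halted.

Give each node one further coordinate $\xi_i$, and let all nodes read its average $\bar\xi$. Put $J_0=[0.5,0.7]$ and $J_1=[0.8,1]$. Fix continuous piecewise linear functions $\theta,\beta,\zeta:[-1,1]\to[0,1]$ such that:

- $\theta$ vanishes outside $J_0\cup J_1$ and maps each of these intervals onto $[0,1]$;
- $\beta=0$ on $J_0$ and $\beta=1$ on $J_1$;
- $\zeta=0$ on $[-1,1/4]$ and $\zeta=1$ on $[1/2,1]$.

Update $\xi_i$ to $\theta(\bar\xi)(1-h)$. Update each bit to $\zeta(\bar\xi)$ times the multilinear extension of its Boolean rule, evaluated at the node's rounded bits, its readings, and the guess $\beta(\bar\xi)$. Readings that the rule ignores in the current controller state do not affect this value, even if they are not Boolean.

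After padding with zero coordinates, this is a network (2) with absolute $q$ and $L=O(s)$. It satisfies $f(x)=0$ whenever $\bar\xi\le1/4$, so Assumption 2 holds.

Let $\mathcal B$ be the box in which the bits have their initial values, the padding is zero, and each $\xi_i\in[0,1]$. Along a $\delta$-trajectory from $\mathcal B$, the rounded bits follow a run of the Boolean network as long as $\bar\xi\in J_0\cup J_1$. If $\bar\xi$ leaves this set or the run halts, then $|\bar\xi|\le\delta$ one step later. After one more step, the whole state has norm at most $\delta$. Consequently, $\mathcal B\subseteq\mathcal D_\delta$ whenever the program halts.

Conversely, by nested compact sets, every infinite binary sequence is the itinerary of some point under $\theta$. Start all $\xi_i$ at a point whose itinerary supplies correct guesses. The undisturbed trajectory then follows the program, with $\xi_i\ge1/2>r$ until the program halts.

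*Step 5: conclusion.* For (a), use the program that increments one counter until it returns to zero. It performs $2^n-1$ increments, each taking at least two steps. While the trajectory is outside the ball, (12) and (13) force $W$ to stay above $w_1$ and to decrease by at least $\varepsilon$ per step. This gives the bound on certificates.

For (b), fix a PSPACE-complete language decidable in linear space, which exists by padding. Encoding the two halves of the tape as integers turns its decision procedure into a fixed counter program [24]. On inputs of length $l$, the counters stay below $2^{O(l)}$. Decrements are implemented by counting upward in spare counters, and the input is loaded by counting up to a constant.

Let the program halt on acceptance and loop forever on rejection, and take $n=O(l)$ large enough. The network can be written down in polynomial time. Acceptance gives $\mathcal B\subseteq\mathcal D_\delta$, while rejection gives a point of $\mathcal B\setminus\mathcal D$. ∎

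## VIII. Example: Multi-Machine Power Systems

An energy function rules out the long transients of Section VII.

**Proposition 11.** *In addition to Assumptions 1 and 2, suppose that there are $H:\mathcal X\to[0,1]$ and $c>0$ with*
$$H(f(x))\le H(x)-c\|f(x)-x\|^2\qquad\text{whenever }x,f(x)\in\mathcal X.$$
*Then Theorem 5 holds with $T=O(\delta^{-4}+\delta^{-q})$, where the implied constant depends only on $q,L,M,\lambda,r,c$. The constants in Theorems 8 and 9 are then elementary in $1/\delta$.*

*Proof.* Take $\kappa$ as in the proof of Theorem 5. It is proportional to $\delta$ for small $\delta$. Put $T_0=\lceil4/(c\kappa^2\delta^2)\rceil$. A trajectory from $\mathcal D_\delta$ stays in $\mathcal X$, so $\|x(k+1)-x(k)\|\le\kappa\delta/2$ for some $k\le T_0$. At that step, all but at most $\kappa m$ nodes move by at most $\delta/2$.

Freeze those nodes from time $k$ onward, and leave the others undisturbed. By (3), this requires disturbances of size at most $\delta/2+2\Lambda\kappa\le\delta$. The conclusion of Lemma 4 therefore holds with this $T_0$, and (8) gives the bound. All constants in Sections V and VI are elementary in $T$ and $1/\delta$. ∎

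Consider the Euler discretization of a lossless $m$-machine model,
$$\theta^+=\theta+\Delta\omega,\qquad\omega^+=\omega-\Delta\big(D\omega+\nabla P(\theta)\big),$$
where $D=\mathrm{diag}(d_i)$ and
$$P(\theta)=\sum_ia_i(1-\cos\theta_i)+\frac1{2m}\sum_{i,j}b_{ij}\big(1-\cos(\theta_i-\theta_j)\big).$$
Assume that $a_i,d_i\in[1/b,b]$ and $b_{ij}=b_{ji}\in[0,b]$, for an arbitrary fixed $b\ge1$. The four-dimensional example of [1] has this form with $m=2$. Let uniformly Lipschitz constraints with $g_i(0)=0$ confine each machine to a fixed box, possibly with obstacles. After the normalization of Remark 1, Assumption 1 holds uniformly in $m$.

Put $w=D\omega+\nabla P$ and
$$\mathcal H=\tfrac12\|\omega\|_2^2+P+\Delta\big(\omega^\top\nabla P+\tfrac12\omega^\top D\omega\big).$$
Since $\|\nabla^2P\|_2\le3b$, expansion gives
$$\mathcal H^+-\mathcal H\le-\Delta\Big(\frac1b-\frac92b\Delta\Big)\|\omega\|_2^2-\frac{\Delta^2}2(1-b\Delta)\|w\|_2^2+3b\Delta^3\|\omega\|_2\|w\|_2.$$
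Fix $\Delta>0$ sufficiently small in terms of $b$. The right side is then at most $-c'(\|\omega\|_2^2+\|w\|_2^2)$, with $c'>0$ independent of $m$. An affine rescaling of $\mathcal H/m$ is an energy function as in Proposition 11.

It remains to check Assumption 2. The same computation, with $P$ replaced by its quadratic part, shows that the linearization is exponentially stable in the Euclidean norm, uniformly in $m$. Each linearized machine is a planar system with stiffness in $[1/b,2b]$, and is uniformly stable by the same estimate. Its input $\Delta m^{-1}\sum_jb_{ij}\theta_j$ is bounded by $\Delta b\|\theta\|_2/\sqrt m$, and hence by an exponentially decaying multiple of $|x(0)|$. The linearization is therefore uniformly exponentially stable in the maximum norm. The nonlinear remainder is $O(|x|^2)$ in that norm, which gives Assumption 2 with constants independent of $m$.

For this family, every state in the $\delta$-robust safe DOA thus reaches the local ball within $O(\delta^{-4})$ steps, regardless of the number of machines. For fixed $\delta$, the whole set is certified in time $O(m^2)$.

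## IX. Conclusion

For dense Lipschitz networks with node constraints and a locally exponentially stable equilibrium, a fixed robustness margin bounds the settling time independently of the number of nodes. This yields a neural certificate for the entire robust safe DOA, built from one round of averaging and computable in time linear in the number of interactions. The general constants are far too large for direct implementation, and the lower bounds show that this cannot be remedied for the whole class. Two questions remain open: whether networks of the form (14) can be trained and verified efficiently on grid models, and which conditions weaker than an energy function give polynomial settling times.
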